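# The Cost of Rounding in Unit Commitment With Ramping and Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

Relax-and-round methods for unit commitment (**UC**) are justified by counting the fractional units in a relaxed solution. This count grows with the number of demand scenarios and ignores how the units operate. We ask which intertemporal constraints actually make rounding expensive when one commitment of $n$ units must serve $s$ demand trajectories. The answer is governed by one integer $\kappa$, which can be read off the model of a single unit. Fix the model and the number of periods $T$, and let $N=\min(n,s)$. The worst-case additive integrality gap is bounded if $\kappa\le3$. It is $N^{1/2-2/\kappa}$, up to logarithmic factors, if $\kappa\ge4$. Ramp-limited thermal units have $\kappa=1$, so their gap grows with neither the fleet nor the scenario set. Energy-limited hydro and storage units have $\kappa=T-1$, so their gap grows polynomially once $T\ge6$. Charging for ramping, instead of only limiting it, raises $\kappa$ from $1$ to $T$.

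## 1. Introduction

Operators commit units before they know the load. Regev et al. [1] account for this by evaluating one commitment at $s$ representative demand levels, relaxing the binary variables, and rounding. They bound the rounding error by $3+s$ generator costs, assuming that future costs have weight zero and that a feasible rounding exists. Their future demand levels are scalars, and each is dispatched separately. They list storage and multidimensional uncertainty as extensions.

Storage requires replacing demand levels by demand *trajectories*, along which a unit's outputs are linked. Ramp limits link outputs too, and a count of fractional variables treats the two links alike. We ask whether they really have the same effect on rounding.

The counting argument is a form of the Shapley–Folkman lemma. Aubin and Ekeland [2] applied it to duality gaps, and Bertsekas et al. [3] applied it to UC. It has been refined using active constraints [4], sampling [5], and smoothness [6]. Stochastic UC [7] has a balance constraint for every period and scenario, so the count leaves up to $\min(n,sT)$ fractional units. Rounding these independently gives an error of order $\sqrt{\min(n,s)}$ for fixed $T$. This is the best worst-case bound we know from existing methods. Dentcheva and Römisch [8] compare the gaps of different decompositions. Dey, Molinaro, and Xu [9] obtain logarithmic dependence on $s$ for two-stage packing programs with random data. We know of no result that separates generating technologies by the growth of their gap.

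Our tools come from discrepancy theory. We combine vector balancing [10, 11] with a Hilbert space factorization, as in [12] and in Nikolov's work on polytopes with fixed facet directions [13]. Exponents of a similar form arise in the approximation of zonoids [14]. Our lower bound uses the volume argument of Lovász, Spencer, and Vesztergombi [15].

We contribute the following:

- The exact growth exponent of the worst-case gap, for every unit model built from finitely many rational linear forms with convex costs and bounds.
- One rounding whose guarantee holds for all demand trajectories simultaneously.
- A duality gap bound independent of $n$ and $s$ for two-stage thermal UC with ramp limits and arbitrary rules on on/off schedules.
- Hydro and storage instances on which every commitment is polynomially far from the relaxed optimum.

The results have these limits:

- The model is two-stage and has no network. Imbalance is priced, and there are no hard system-wide reserve constraints.
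- Constants depend on $T$ and the unit model, and may be large. We make no claims about runtime or typical instances.
- For $\kappa\ge4$ the bounds differ by a power of a logarithm. In particular, we do not decide whether the gap is bounded at $\kappa=4$.

Section 2 gives the formulation and results, and Section 3 concludes. Appendix A proves the upper bound and Appendix B the lower bound.

## 2. Trajectory-Aware Unit Commitment

### 2.1. Mathematical Formulation

A unit produces a trajectory $P\in\mathbb R^T$. We identify a vector $e$ with the linear form $P\mapsto e\cdot P$. A *technology* consists of two finite families of nonzero rational forms: the *priced* forms $\mathcal A$, which include all coordinates $P_t$, and the *limited* forms $\mathcal B$. Their disjoint union is $\mathcal E$.

A unit of this technology has a closed interval $I_e\subseteq[-\|e\|_1,\|e\|_1]$, possibly a single point, for each $e\in\mathcal E$. It also has a convex 1-Lipschitz cost $f_a:I_a\to\mathbb R$ for each $a\in\mathcal A$. A trajectory is feasible if $e\cdot P\in I_e$ for all $e$, and we assume one exists. Its cost is

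$$C(P)=\sum_{a\in\mathcal A}f_a(a\cdot P).$$

Intervals and costs may differ between units. Unit $i$ also has a commitment cost $K_i\in\mathbb R$. We move constants into $K_i$ so that $\min f_a=0$.

For a commitment $y\in[0,1]^n$ and demand trajectories $D_1,\dots,D_s\in\mathbb R^T$, define

$$Q(y,D)=\min_{P_i\text{ feasible}}\ \sum_i y_iC_i(P_i)+\Big\|D-\sum_i y_iP_i\Big\|_1,\tag{1a}$$

$$F(y)=\sum_iK_iy_i+\frac1s\sum_{\delta=1}^sQ(y,D_\delta).\tag{1b}$$

Eq. (1a) is economic dispatch, scaled so that unit capacities are at most one and the imbalance price is one. As in [1], the commitment multiplies both output and cost.

Let $\mathrm{OPT}$ and $\mathrm{OPT}_C$ be the minima of $F$ over $\{0,1\}^n$ and $[0,1]^n$. Let $G(n,s)$ be the supremum of $\mathrm{OPT}-\mathrm{OPT}_C$ over instances with at most $n$ units and at most $s$ trajectories. Constants in $O$, $\Theta$, and $\lesssim$ depend only on the technology, including $T$.

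The *profit function* of unit $i$ is $\varphi_i(\lambda)=\max_{P\text{ feasible}}\{\lambda\cdot P-C_i(P)\}$. With $\Lambda=[-1,1]^T$, the minimax theorem gives

$$Q(y,D)=\max_{\lambda\in\Lambda}\Big\{\lambda\cdot D-\sum_iy_i\varphi_i(\lambda)\Big\}.\tag{2}$$

### 2.2. Technology Details

A finite family of nonzero forms has a unique finest partition into subfamilies whose spans form a direct sum. The parts are the connected components of its matroid [16]. The family is *connected* if there is only one part.

**Definition.** For $\mathcal B'\subseteq\mathcal B$, restrict the priced forms to the subspace $\{P:b\cdot P=0\ \ \forall b\in\mathcal B'\}$ and discard those that vanish. The *coupling rank* $\kappa$ is the largest rank of a connected component of the resulting family, over all $\mathcal B'$.

Thus $\kappa$ counts the degrees of freedom that a unit must optimize jointly when some of its limits bind. Table 1 lists examples.

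| Technology | Priced forms | Limited forms | $\kappa$ |
|---|---|---|---|
| Thermal, ramp limits | $P_t$ | $P_{t+1}-P_t$ | $1$ |
| Hydro, energy budgets on disjoint windows of $q\ge2$ periods | $P_t$ | window sums | $q-1$ |
| Storage, charge limits | $P_t$ | $P_1+\dots+P_t$ | $T-1$ |
| Thermal, ramping costs | $P_t$ and $P_{t+1}-P_t$ | none | $T$ |
| Ramp limits with three-period budgets ($T$ a multiple of 3) | $P_t$ | ramps and window sums | $\ge T/3+1$ |

*Table 1: Coupling ranks for $T\ge2$.*

The rows are verified in order:

1. Setting some ramps to zero makes $P$ constant on runs of periods. Distinct runs are independent, so all components have rank one.
2. Setting a sum of $q$ coordinates to zero turns them into a circuit of rank $q-1$.
3. The full sum gives rank $T-1$, and every nonempty $\mathcal B'$ leaves dimension at most $T-1$.
4. The circuits $\{P_t,P_{t+1},P_{t+1}-P_t\}$ overlap, so they form one component.
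5. Set all window sums and all ramps between consecutive windows to zero. This leaves a chain of $T/3$ three-element circuits, each sharing a form with the next.

### 2.3. Results

Define $\beta(N)=1$ if $\kappa\le3$, and $\beta(N)=N^{1/2-2/\kappa}(\log 2N)^{2|\mathcal E|+2}$ if $\kappa\ge4$.

**Theorem 1.** *For every technology and all $n,s\ge1$, with $N=\min(n,s)$,*

$$\max\{1,\,N^{1/2-2/\kappa}\}\ \lesssim\ G(n,s)\ \lesssim\ \beta(N).$$

For $T=24$, the gap is bounded for ramp-limited thermal units. It is $N^{19/46+o(1)}$ for storage, and also for hydro units with a daily budget. The last row of Table 1 shows that two constraint types can each have a bounded gap while their combination does not.

The upper bound comes from a stronger fact. Every fractional $y$ has a random rounding $u$ with $\mathbb Eu=y$ and

$$\mathbb E\sup_{D\in\mathbb R^T}|Q(u,D)-Q(y,D)|\lesssim\beta(n).\tag{3}$$

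This rounding does not use the scenarios, so it remains valid if the forecast is wrong.

We can also let commitment vary over time. Suppose unit $i$ chooses a schedule $\omega$ from a nonempty set $\mathcal S_i\subseteq\{0,1\}^T$, which may encode minimum run times and limits on starts. Each pair $(i,\omega)$ has its own commitment cost, intervals, and cost curves. We treat the pairs as units in Eq. (1) and require $\sum_\omega y_{i,\omega}=1$. By Eq. (2) and the minimax theorem, $\mathrm{OPT}_C$ is then the Lagrangian bound obtained by pricing the balance constraints.

**Corollary 1.** *With schedules, $\mathrm{OPT}-\mathrm{OPT}_C\lesssim\beta(\min(n,s))$. In particular, the duality gap of two-stage thermal UC with ramp limits is bounded by a function of $T$ alone.*

## 3. Conclusions and Further Work

The coupling rank determines the exponent at which the rounding error grows. Ramp limits can link every period of the horizon without raising this rank, because a binding ramp limit merges two decisions into one. A binding energy budget forces a joint decision over all remaining degrees of freedom. Worst-case guarantees for thermal fleets therefore do not extend to storage.

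It remains to find the correct logarithmic factors, especially at $\kappa=4$, and the best dependence on $T$ for ramp-limited units. Multistage dispatch and hard reserve constraints are also open.

## Appendix A. Upper bound

By Eq. (2), it suffices to balance profit functions at all prices. We first show that mixed derivatives of a profit function have small support. We then turn this into a bound in Hilbert space.

**Lemma 1.** *If $S\subseteq\mathcal E$ is connected, then $\operatorname{rk}S-\operatorname{rk}(S\cap\mathcal B)\le\kappa$.*

*Proof.* Assume $S\cap\mathcal A\neq\emptyset$, since otherwise the left side is zero. Tutte's theorem [16, Theorem 4.3.1] says that, for any element of a connected matroid, its deletion or its contraction is connected. Remove the elements of $S\cap\mathcal B$ one at a time in this way, and let $\mathcal B'$ be those contracted. Then $S\cap\mathcal A$, restricted to the common kernel of $\mathcal B'$, is a connected matroid, so its rank is at most $\kappa$. Restricting further to the common kernel of $S\cap\mathcal B$ cannot raise the rank, and gives rank $\operatorname{rk}S-\operatorname{rk}(S\cap\mathcal B)$. ∎

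**Lemma 2.** *Suppose every $f_a$ is piecewise linear with at most $X$ pieces. For $\mathcal E'\subseteq\mathcal E$, let $\mathcal D=\prod_{e\in\mathcal E'}\partial_e^2$ and $W=\operatorname{span}(\mathcal E\setminus\mathcal E')$. Then the distribution $\mathcal D\varphi$ is supported on $O(X^\kappa)$ translates of $W$.*

*Proof.* The case $\mathcal E'=\emptyset$ is trivial. Otherwise take $\lambda\in\operatorname{supp}\mathcal D\varphi$. Let $R$ be the polytope of profit-maximizing trajectories at $\lambda$, and let $h_R(z)=\max_{P\in R}z\cdot P$. For small $z$ we have $\varphi(\lambda+z)=\varphi(\lambda)+h_R(z)$. Hence $\mathcal Dh_R\ne0$.

Put $f_b=0$ on $I_b$ for $b\in\mathcal B$. Linear programming duality gives multipliers $\mu_e$ such that

$$\lambda=\sum_e\mu_ee,\qquad R=\{P:e\cdot P\in I_e'\ \ \forall e\},\qquad I_e'=\operatorname*{argmin}_{x\in I_e}\{f_e(x)-\mu_ex\}.$$

No $e\in\mathcal E'$ is constant on $R$, since that would give $\partial_e^2h_R=0$. So $I_e'$ has positive length for every $e\in\mathcal E'$. It follows that $\mu_b=0$ for $b\in\mathcal E'\cap\mathcal B$. For $a\in\mathcal A'\doteq\mathcal E'\cap\mathcal A$ and any $P\in R$, it follows that $\mu_a$ is the slope of one of the at most two pieces of $f_a$ containing $a\cdot P$. Since

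$$\lambda\in\sum_{a\in\mathcal A'}\mu_aa+W,$$

it suffices to show that $(\mu_a)_{a\in\mathcal A'}$ has $O(X^\kappa)$ possible values. We may assume $\mathcal A'\neq\emptyset$.

A *wall* is a hyperplane on which some $b\in\mathcal B$ equals an endpoint of $I_b$. By compactness there is $\eta>0$ with the following property: any walls that all meet one subset of $R$ of diameter at most $\eta$ have a common point in $R$.

If a hyperplane $H$ with closed sides $H^\pm$ meets $R$, then

$$h_R=h_{R\cap H^+}+h_{R\cap H^-}-h_{R\cap H}.$$

Cut repeatedly with coordinate hyperplanes. This writes $h_R$ as a signed sum of functions $h_{R'}$, where each $R'$ is the intersection of $R$ with a box and has diameter at most $\eta$. Fix one with $\mathcal Dh_{R'}\ne0$.

Let $\mathcal B_0$ consist of the limited forms with a wall meeting $R'$. The other limits are strictly slack throughout $R'$, so by convexity they can be dropped from its description. Coordinates are priced forms, so $R'$ is defined by interval constraints on $\mathcal A\cup\mathcal B_0$.

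The spans of the components of $\mathcal A\cup\mathcal B_0$ decompose $\mathbb R^T$ as a direct sum, and $R'$ is a product in the dual decomposition. Thus $h_{R'}(\sum_lz_l)=\sum_lh_l(z_l)$, where $z_l$ lies in the span of component $l$. The derivative $\partial_a$ annihilates every summand except that of the component containing $a$. Since $\mathcal Dh_{R'}\neq0$, all of $\mathcal A'$ lies in one component $S$.

Choose $P^*\in R$ on all walls that meet $R'$. The vector $(e\cdot P^*)_{e\in S}$ lies in an affine space determined by $S$ and by one endpoint for each $b\in S\cap\mathcal B$. There are $O(1)$ such spaces, and each has dimension at most $\kappa$ by Lemma 1. The $O(X)$ breakpoint hyperplanes cut each space into $O(X^\kappa)$ faces of all dimensions. The face containing our vector leaves at most $2^{|\mathcal A|}$ choices for $(\mu_a)_{a\in\mathcal A'}$. ∎

We now expand in box splines [17]. For $\mathbf k\in\mathbb Z_{\ge0}^{\mathcal E}$, write $m=\max_ek_e$. Let $\rho_{\mathbf k}$ be the density of a sum of independent uniform points on the segments $[-2^{-k_e},2^{-k_e}]e$. Its support is the zonotope $Z_{\mathbf k}$, the sum of these segments. Set

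$$\Omega=\Lambda+Z_{\mathbf 0},\qquad\psi_{\mathbf k,\lambda}=|Z_{\mathbf k}|^{1/2}\rho_{\mathbf k}(\lambda-\cdot)\in L^2(\Omega)\quad(\lambda\in\Lambda).$$

The volume $|Z_{\mathbf k}|$ is the sum of the volumes of the $O(1)$ parallelepipeds generated by $T$ independent segments. The density $\rho_{\mathbf k}$ is a mixture of translates of the uniform density on any one of them. Using the largest gives $\|\rho_{\mathbf k}\|_\infty\lesssim1/|Z_{\mathbf k}|$. Using the coordinate box gives $\|\rho_{\mathbf k}(\cdot+z)-\rho_{\mathbf k}\|_1\lesssim2^m|z|$. Therefore

$$\|\psi_{\mathbf k,\lambda}\|_2\lesssim1,\qquad\|\psi_{\mathbf k,\lambda}-\psi_{\mathbf k,\lambda'}\|_2^2\lesssim2^m|\lambda-\lambda'|.\tag{4}$$

Let $\Delta_{e,0}$ be the identity. For $k\ge1$, let

$$\Delta_{e,k}g=g-\tfrac12\big(g(\cdot+2^{-k}e)+g(\cdot-2^{-k}e)\big),$$

and put $\Delta_{\mathbf k}=\prod_e\Delta_{e,k_e}$. If $U_{e,k}$ denotes averaging over $[-2^{-k},2^{-k}]e$, then $U_{e,k}-U_{e,k-1}=U_{e,k}\Delta_{e,k}$. Telescoping in each direction gives

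$$\rho_{(L,\dots,L)}*g=\sum_{\mathbf k\in\{0,\dots,L\}^{\mathcal E}}\rho_{\mathbf k}*\Delta_{\mathbf k}g.\tag{5}$$

**Lemma 3.** *For every profit function $\varphi$ and integer $J\ge0$, there is an $O(1)$-Lipschitz function $\tilde\varphi$ with $\|\varphi-\tilde\varphi\|_\infty\lesssim4^{-J}$ and, for all $\mathbf k$,*

$$|Z_{\mathbf k}|^{-1/2}\|\Delta_{\mathbf k}\tilde\varphi\|_{L^2(\Omega)}\lesssim\sigma_m\doteq\sum_{j=0}^J2^{j\kappa/2}\min(4^{-j},2^{-m}).$$

*Proof.* Cut each $I_a$ at the multiples of $2^{-j}$ and wherever the slope of $f_a$ crosses a multiple of $2^{-j}$. Linear interpolation gives a convex cost with $O(2^j)$ pieces and error $O(4^{-j})$. Let $\varphi^j$ be the resulting profit function. It is $\sqrt T$-Lipschitz, is $O(1)$ at the origin, and is within $O(4^{-j})$ of $\varphi$. Put $\varphi^{-1}=0$ and $\tilde\varphi=\varphi^J$. On $\Omega$ we then have

$$|\Delta_{\mathbf k}(\varphi^j-\varphi^{j-1})|\lesssim\min(4^{-j},2^{-m}).\tag{6}$$

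For $k\geq1$, the operator $\Delta_{e,k}$ is $\partial_e^2$ followed by convolution with a signed measure on $[-2^{-k},2^{-k}]e$. Apply Lemma 2 to $\varphi^j$ and $\varphi^{j-1}$ with $\mathcal E'=\{e:k_e\ge1\}$. The function in Eq. (6) is then supported on $O(2^{j\kappa})$ translates of $W+Z_{\mathbf k}$.

The directions with $k_e=0$ span $W$, so $Z_{\mathbf k}$ contains a ball of $W$ of constant radius. Each translate therefore meets the bounded set $\Omega$ inside a translate of $O(1)Z_{\mathbf k}$. Hence the support within $\Omega$ has volume $O(2^{j\kappa}|Z_{\mathbf k}|)$. Multiply the square root of this volume by the bound in Eq. (6) and sum over $j$. ∎

We use the Gram–Schmidt walk theorem [11] in the following form. For vectors $v_1,\dots,v_n$ of norm at most one in a Hilbert space and $y\in[0,1]^n$, there is a random $u\in\{0,1\}^n$ with

$$\mathbb E\exp\Big\langle x,\sum_i(u_i-y_i)v_i\Big\rangle\le\exp(5\|x\|^2)\quad\text{for all }x.\tag{7}$$

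**Theorem 2.** *Let each of $g_1,\dots,g_n$ be a profit function, or a difference of two convex combinations of profit functions. For every $y\in[0,1]^n$ there is a random $u\in\{0,1\}^n$ with $\mathbb Eu=y$ and*

$$\mathbb E\max_{\lambda\in\Lambda}\Big|\sum_i(u_i-y_i)g_i(\lambda)\Big|\lesssim\beta(n).$$

*Proof.* Let $L=\lceil\log_2n\rceil$ and $J=\lceil L/\kappa\rceil$. Form $\tilde g_i$ by applying Lemma 3 to each profit function in $g_i$. Define $x_{i,\mathbf k}=|Z_{\mathbf k}|^{-1/2}\Delta_{\mathbf k}\tilde g_i\in L^2(\Omega)$ and

$$v_i=\Big(\mathbf 1_i,\ \big((1+m)^{-|\mathcal E|}\sigma_m^{-1}x_{i,\mathbf k}\big)_{\mathbf k\in\{0,\dots,L\}^{\mathcal E}}\Big),$$

where $\mathbf 1_i$ is the $i$th standard basis vector of $\mathbb R^n$. There are $O((1+m)^{|\mathcal E|-1})$ indices $\mathbf k$ with maximum $m$, so $\|v_i\|\lesssim1$. Rescale by a constant and draw $u$ as in Eq. (7). The first component of the $v_i$ shows that $u-y$ has mean zero and is $O(1)$-subgaussian.

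By Eq. (5), for $\lambda\in\Lambda$,

$$g_i(\lambda)=(g_i-\tilde g_i)(\lambda)+(\tilde g_i-\rho_{(L,\dots,L)}*\tilde g_i)(\lambda)+\sum_{\mathbf k}\langle\psi_{\mathbf k,\lambda},x_{i,\mathbf k}\rangle.$$

Multiply by $u_i-y_i$, sum over $i$, and bound the three terms.

The first term is subgaussian at each $\lambda$ with scale $O(\sqrt n\,4^{-J})$, and it is $O(n)$-Lipschitz. A union bound over a $1/n$-net bounds its expected maximum modulus by $O(1+n^{1/2-2/\kappa}\sqrt{\log2n})=O(\beta(n))$.

The second term is always $O(n2^{-L})=O(1)$.

For the third term, fix $\mathbf k$. By Eqs. (4) and (7), the process is subgaussian at each point with scale $O((1+m)^{|\mathcal E|}\sigma_m)$. Its increments have this scale times $\min(1,2^m|\lambda-\lambda'|)^{1/2}$. In the latter metric, $\Lambda$ is covered by $O((2^m/\varepsilon^2)^T)$ balls of radius $\varepsilon\le1$. Dudley's entropy bound [18] gives expected maximum modulus $O((1+m)^{|\mathcal E|+1/2}\sigma_m)$. Summing over $\mathbf k$ gives

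$$O\Big(\sum_{m=0}^L(1+m)^{2|\mathcal E|}\sigma_m\Big).$$

If $\kappa\le3$, use $\min(4^{-j},2^{-m})\le2^{-7j/4}2^{-m/8}$. Then $\sigma_m\lesssim2^{-m/8}$, and the sum is $O(1)$. If $\kappa\ge4$, then $\sigma_m\le(J+1)2^{J(\kappa/2-2)}\lesssim n^{1/2-2/\kappa}\log2n$, and the sum is $O(\beta(n))$. ∎

Eq. (3) follows from Theorem 2 and Eq. (2).

*Proof of the upper bound in Theorem 1.* We start with the linear programming step used in [1]. Take a relaxed optimum and fix its dispatches $P_{\delta,i}$. Minimize the cost over $y$ while preserving the $sT$ coordinates of the sums $\sum_iy_iP_{\delta,i}$. An optimal vertex is still a relaxed optimum and has at most $\min(n,sT)$ fractional entries. Round these by Theorem 2. Commitment costs are preserved in expectation, so $\mathbb EF(u)\le\mathrm{OPT}_C+O(\beta(N))$. ∎

*Proof of Corollary 1.* The same linear program now has $n+sT$ equations. At a vertex, at most $\min(n,sT)$ units use more than one schedule. Regard each unit's weights as a probability distribution on its schedules, and process $t=1,\dots,T$ in turn.

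Let $y_i$ be the current probability that unit $i$ is on in period $t$. For units with $0<y_i<1$, let $g_i$ be the mean profit function conditional on being on, minus that conditional on being off. Draw $u$ by Theorem 2 and condition each such distribution on the status $u_i$. Total profit changes by $\sum_i(u_i-y_i)g_i$, and commitment costs are preserved in expectation. By Eq. (2), each of the $T$ rounds raises the expected objective by $O(\beta(N))$. At the end every unit has one schedule. ∎

## Appendix B. Lower bound

We construct units with stepwise bids on a common price grid. Their profit functions oscillate at many independent frequencies, and no binary commitment cancels all the oscillations.

Assume $\kappa\ge2$. Choose $\mathcal B'$ and a component $\mathcal A_1$ that attain $\kappa$. Let $V$ be the common kernel of $\mathcal B'$ and $\mathcal A\setminus\mathcal A_1$. The priced forms span and their components form a direct sum. Hence $\dim V=\kappa$, and $\mathcal A_1$ restricted to $V$ is connected of rank $\kappa$. Below, $a$ ranges over $\mathcal A_1$.

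Let

$$\mathcal L=\Big\{z\in\mathbb R^{\mathcal A_1}:\sum_az_aa=0\text{ on }V\Big\},\qquad\Gamma=\mathcal L\cap\mathbb Z^{\mathcal A_1}.$$

Connectedness gives $\mathcal L\ne0$, and rationality makes $\Gamma$ a full lattice in $\mathcal L$. Integrals in $\tau$ are averages over a fixed bounded fundamental domain of $\Gamma$.

For positive weights $w=(w_a)$ and $\tau\in\mathcal L$, define

$$f_a(x)=\max_{z\in\mathbb Z}\Big\{zx-\frac{w_a}2(z+\tau_a)^2\Big\},\qquad\varphi_{w,\tau}(\lambda)=\max_{P\in V}\Big\{\lambda\cdot P-\sum_af_a(a\cdot P)\Big\}.$$

These costs are piecewise linear with integer slopes. Their slopes at $x$ are $x/w_a-\tau_a+O(1)$, so $\varphi_{w,\tau}$ is finite and locally polyhedral. We rescale them into admissible units at the end.

Fix $a_1,\dots,a_\kappa\in\mathcal A_1$ that are independent on $V$. For $k\in\mathbb Z^\kappa$, put $\lambda(k)=\sum_jk_ja_j$.

**Lemma 4.** *There is an integer $d\ge1$, depending only on the technology, such that every $\varphi_{w,\tau}$ is affine on every segment $\lambda(k)+[l/d,(l+1)/d]\,a_1$ with $l\in\mathbb Z$.*

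*Proof.* Suppose $x\mapsto\varphi_{w,\tau}(\lambda(k)+xa_1)$ has a kink at $x$. Then $a_1$ is not constant on the set $R$ of maximizers. Let $S\subseteq\mathcal A_1$ consist of the forms that are constant on $R$. The optimality conditions give

$$\lambda(k)+xa_1=\sum_a\mu_aa\quad\text{on }V,$$

where $\mu_a$ is a slope of $f_a$, hence an integer, for each $a\notin S$.

A difference of two points of $R$ shows that some $p_S\in V$ is annihilated by $S$ but not by $a_1$. By rationality we can choose $p_S$, depending only on $S$, with all $a\cdot p_S$ integral. Evaluating the identity at $p_S$ gives $x(a_1\cdot p_S)\in\mathbb Z$. Take $d$ to be a common multiple of the finitely many integers $|a_1\cdot p_S|$. ∎

Write $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$ and

$$M_{w,\tau}(k)=\varphi_{w,\tau}(\lambda(k)+a_1)-\varphi_{w,\tau}(\lambda(k)).$$

**Lemma 5.** *There are $\xi\in\mathbb Z^{\mathcal A_1}$, a constant $c>0$, a compact set $\mathcal W$ of positive weights, and a cube $\mathcal C\subset\mathbb R^\kappa$ with side in $(0,1)$, with the following property. For each $\vartheta\in\mathcal C$ there are $w\in\mathcal W$ and $\alpha\in\mathbb C$ with $|\alpha|\ge c$ such that*

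$$\int M_{w,\tau}(k)\,\chi(-\xi\cdot\tau)\,d\tau=\alpha\,\chi(\vartheta\cdot k)\qquad\text{for all }k\in\mathbb Z^\kappa.$$

*Proof.* The conjugate of $f_a$ interpolates a quadratic at the integers:

$$f_a^*(\mu)=\tfrac{w_a}2\big[(\mu+\tau_a)^2+\{\mu\}(1-\{\mu\})\big],$$

where $\{\mu\}$ is the fractional part. Extend $k$ by zeros to $\mathbb Z^{\mathcal A_1}$. Fenchel duality gives $\varphi_{w,\tau}(\lambda(k))=\min_{z\in\mathcal L}\sum_af_a^*(k_a+z_a)$.

Let $\|z\|_w^2=\sum_aw_az_a^2$, and let $\Pi$ be the orthogonal projection onto $\mathcal L$ for this norm. Pythagoras' theorem yields

$$\varphi_{w,\tau}(\lambda(k))=\tfrac12\|k-\Pi k\|_w^2+\Psi_w(\tau+\Pi k),\tag{8}$$

where

$$\Psi_w(x)=\tfrac12\min_{z\in\mathcal L}\Big[\|x+z\|_w^2+\sum_aw_a\{z_a\}(1-\{z_a\})\Big].$$

The function $\Psi_w$ is $\Gamma$-periodic, is jointly continuous in $(w,x)$, and vanishes exactly on $\Gamma$. So for $w=(1,\dots,1)$ it has a nonzero Fourier coefficient $\widehat\Psi_w(\xi)$ at a nontrivial character $\chi(\xi\cdot x)$ of $\mathcal L/\Gamma$. Here $\xi\in\mathbb Z^{\mathcal A_1}\setminus\mathcal L^\perp$. This coefficient stays nonzero on an open set of weights. The first term of Eq. (8) does not depend on $\tau$, so

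$$\int\varphi_{w,\tau}(\lambda(k))\,\chi(-\xi\cdot\tau)\,d\tau=\widehat\Psi_w(\xi)\,\chi(\xi\cdot\Pi k).\tag{9}$$

We now show that the frequency in Eq. (9) fills an open set. For the rest of this proof, identify each $a$ with its Euclidean projection onto $V$. Put $\nu_a=1/w_a$, let $\theta\in V$ minimize $\sum_a\nu_a(\xi_a-a\cdot\theta)^2$, and let $r_a=\xi_a-a\cdot\theta$. Then $\xi-r\in\mathcal L^\perp$, and the normal equations say that $(\nu_ar_a)_a\in\mathcal L$. Hence $\xi\cdot\Pi k=r\cdot\Pi k=r\cdot k$. The frequency is therefore $\vartheta=(r_{a_1},\dots,r_{a_\kappa})$.

Let $H=\sum_a\nu_aaa^\top$, which is positive definite on $V$. Differentiating the normal equations gives

$$\partial\theta/\partial\nu_a=r_aH^{-1}a.\tag{10}$$

Each $r_a$ is a rational function of $\nu$. Let $S$ be the set of $a$ for which it is not identically zero. This set is nonempty because $\xi\notin\mathcal L^\perp$. Choose weights in our open set at which $r_a\neq0$ for all $a\in S$. For $a\in S$ and $a'\notin S$, Eq. (10) gives

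$$0=\partial r_{a'}/\partial\nu_a=-r_a\,(a'\cdot H^{-1}a).$$

So the spans of $S$ and its complement are orthogonal for $H^{-1}$, and they form a direct sum. Connectedness forces $S=\mathcal A_1$.

The derivatives in Eq. (10) therefore span $V$, and $w\mapsto\vartheta$ is a submersion at the chosen weights. Let $\mathcal W$ be a small compact neighborhood of them. Its image contains a closed cube $\mathcal C$, which we shrink so that its side is below one and $\vartheta_1\notin\mathbb Z$ on it. Taking a difference in $k_1$ in Eq. (9) proves the claim, with $\alpha=\widehat\Psi_w(\xi)(\chi(\vartheta_1)-1)$. ∎

**Theorem 3.** *If $\kappa\geq2$, then for every $n$ there is an instance with $n$ units, $O(n)$ demand trajectories, and $\mathrm{OPT}-\mathrm{OPT}_C\gtrsim n^{1/2-2/\kappa}$.*

*Proof.* We choose in turn the bids, the fractional commitment, the scale, and the demands.

*Bids.* Let $X=\lceil c_1n^{1/\kappa}\rceil$, with $c_1$ large enough that $\mathcal C$ contains $n$ points $\vartheta^1,\dots,\vartheta^n$ of $X^{-1}\mathbb Z^\kappa$. Let $\mathcal X=\{0,\dots,X-1\}^\kappa$, so that $n\le|\mathcal X|\lesssim n$. Take $w^i$ and $\alpha_i$ from Lemma 5.

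The vectors $(\alpha_i\chi(\vartheta^i\cdot k))_{k\in\mathcal X}$ are orthogonal and have norm at least $c\sqrt n$. By the Cauchy–Binet formula, the matrix with these columns has an $n\times n$ minor of modulus at least $(c\sqrt n)^n2^{-|\mathcal X|/2}$. Write each column of this minor as the average in Lemma 5. By multilinearity there are $\tau^1,\dots,\tau^n$ in the fundamental domain such that the real matrix $M=(M_{w^i,\tau^i}(k))_{k,i}$, on the same $n$ rows, satisfies

$$|\det M|^{1/n}\gtrsim\sqrt n.$$

*Fractional commitment.* We use the volume argument of [15] in the $\ell_1$ norm. Let $\zeta=|\det M|^{1/n}/11$. For each $u\in\{0,1\}^n$, the set $\{y:\|M(u-y)\|_1\le n\zeta\}$ has volume

$$\frac{(2n\zeta)^n}{n!\,|\det M|}<2^{-n}.$$

These $2^n$ sets cannot cover $[0,1]^n$. So some $y\in[0,1]^n$ satisfies

$$\|M(u-y)\|_1\gtrsim n^{3/2}\quad\text{for all }u\in\{0,1\}^n.\tag{11}$$

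*Scale.* Let $\varepsilon=c_2/X$. Confine each unit to $V$ by giving the forms in $\mathcal B'$ and $\mathcal A\setminus\mathcal A_1$ the interval $\{0\}$. Give the other limited forms their widest intervals. Unit $i$ has the costs $\varepsilon^2f_a(x/\varepsilon)$ with parameters $(w^i,\tau^i)$.

Consider the $s=d|\mathcal X|$ segments of Lemma 4 with $k\in\mathcal X$ and $0\le l<d$. Before scaling, prices on them are $O(X)$. The slopes of $f_a$ are $x/w_a+O(1)$ uniformly in our parameters, so optimal outputs and marginal costs are also $O(X)$. After scaling, all three are $O(c_2)$.

Take $c_2$ small and restrict the costs to symmetric intervals of length $O(c_2)$ that contain these optima. The units are then admissible, and the scaled segments lie in $\Lambda$. On them, $\varphi_i(\varepsilon\lambda)=\varepsilon^2\varphi_{w^i,\tau^i}(\lambda)$ up to an additive constant.

*Demands.* Let scaled segment $\delta$ have endpoints $\lambda_\delta^\pm$ and midpoint $\lambda_\delta$. Let $P_{\delta,i}$ maximize the profit of unit $i$ at $\lambda_\delta$, and set

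$$D_\delta=\sum_iy_iP_{\delta,i},\qquad K_i=\frac1s\sum_\delta\varphi_i(\lambda_\delta).$$

The midpoint attains the maximum in Eq. (2) for $(y,D_\delta)$. Every $\varphi_i$ is affine on the segment, so both endpoints attain it too.

Take any $u\in\{0,1\}^n$ and let $Y=\sum_i(u_i-y_i)\varphi_i$. Testing Eq. (2) at the endpoints gives

$$Q(u,D_\delta)-Q(y,D_\delta)\ge\max_\pm\big(-Y(\lambda_\delta^\pm)\big)=-Y(\lambda_\delta)+\tfrac12\big|Y(\lambda_\delta^+)-Y(\lambda_\delta^-)\big|.$$

When we average over $\delta$, the commitment costs cancel the terms $-Y(\lambda_\delta)$. For each row $k$ of $M$, the increments of $Y$ along its $d$ segments sum to $\varepsilon^2(M(u-y))_k$. Eq. (11) now gives

$$F(u)-F(y)\ge\frac{\varepsilon^2}{2s}\|M(u-y)\|_1\gtrsim n^{1/2-2/\kappa}.$$

Since $\mathrm{OPT}_C\le F(y)$, the theorem follows. ∎

The construction does not need negative outputs or prices. Add $1/2$ to every output, price, and marginal production cost before choosing the $\tau^i$ and $y$. This adds a term independent of $\tau$ to $M_{w,\tau}$, which averages to zero in Lemma 5. The rest of the proof is unchanged.

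*Proof of the lower bound in Theorem 1.* Take one costless unit with fixed output $(1,0,\dots,0)$ and one demand $(1/2,0,\dots,0)$. This shows $G(n,s)\ge1/2$, which settles $\kappa\le4$ and all bounded $N$. Otherwise apply Theorem 3 with $\lfloor c'N\rfloor$ units, where $c'\le 1$ is a constant small enough that the instance has at most $s$ trajectories. ∎

## References

[1] S. Regev, E. J. R. Brody, C. Foltz, E. Tsybina, S. Peleš, Fast relax-and-round unit commitment with economic horizons, arXiv:2603.15934 (2026).

[2] J.-P. Aubin, I. Ekeland, Estimates of the duality gap in nonconvex optimization, Math. Oper. Res. 1 (1976).

[3] D. P. Bertsekas, G. S. Lauer, N. R. Sandell, T. A. Posbergh, Optimal short-term scheduling of large-scale power systems, IEEE Trans. Automat. Control 28 (1983).

[4] M. Udell, S. Boyd, Bounding duality gap for separable problems with linear constraints, Comput. Optim. Appl. 64 (2016).

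[5] T. Kerdreux, I. Colin, A. d'Aspremont, Stable bounds on the duality gap of separable nonconvex optimization problems, Math. Oper. Res. 48 (2023).

[6] S. S. Dey, J. Xu, Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley–Folkman perspective, arXiv:2601.19003 (2026).

[7] S. Takriti, J. R. Birge, E. Long, A stochastic model for the unit commitment problem, IEEE Trans. Power Syst. 11 (1996).

[8] D. Dentcheva, W. Römisch, Duality gaps in nonconvex stochastic optimization, Math. Program. 101 (2004).

[9] S. S. Dey, M. Molinaro, J. Xu, Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs, arXiv:2604.23383 (2026).

[10] W. Banaszczyk, Balancing vectors and Gaussian measures of $n$-dimensional convex bodies, Random Structures Algorithms 12 (1998).

[11] N. Bansal, D. Dadush, S. Garg, S. Lovett, The Gram–Schmidt walk: a cure for the Banaszczyk blues, Theory Comput. 15 (2019); Theorem 1.3 of arXiv:1708.01079.

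[12] J. Matoušek, A. Nikolov, K. Talwar, Factorization norms and hereditary discrepancy, Int. Math. Res. Not. (2020).

[13] A. Nikolov, Tighter bounds for the discrepancy of boxes and polytopes, Mathematika 63 (2017).

[14] J. Matoušek, Improved upper bounds for approximation by zonotopes, Acta Math. 177 (1996).

[15] L. Lovász, J. Spencer, K. Vesztergombi, Discrepancy of set-systems and matrices, European J. Combin. 7 (1986).

[16] J. Oxley, Matroid Theory, 2nd ed., Oxford University Press, 2011.

[17] C. de Boor, K. Höllig, S. Riemenschneider, Box Splines, Springer, 1993.

[18] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018, Section 8.1.
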